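# A Euclidean max-flow/min-cut theorem for group-labelled graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove a max-flow/min-cut inequality with constant 1, in which cuts are measured in the Euclidean norm. Let the edges of a capacitated undirected graph be labelled by elements of an arbitrary group. Then some edge set meeting every non-null cycle has a capacity vector whose $\ell_2$ norm is at most the maximum fractional packing of non-null cycles. This covers odd cycles, multiway cuts, subset feedback edge sets and non-contractible cycles, though not multicuts with arbitrary demand graphs. The cut is read off from a random spanning tree.

With the same rounding we obtain the exact form of Komlós' covering theorem for large girth, over all groups. For every sufficiently large $g$, if a simple graph on $n$ vertices has no non-null cycle shorter than $g$, then at most $n^2/g^2$ edges meet all its non-null cycles. The bound is attained whenever $g$ divides $n$.

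**Categories and Subject Descriptors:** G.2.2 [**Discrete Mathematics**]: Graph Theory

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Flow/cut duality is rarely exact beyond a single commodity. For packing and covering odd cycles, Guenin [8] showed that the two optima agree for all capacities only when there is no odd $K_5$ minor. In general the gap can be logarithmic. The usual upper bounds come from region growing [7], which loses a constant factor even on a single cycle.

Obata [11] applied region growing to the unweighted metric. He observed that flow/cut bounds for dense graphs rest on the same fact as a theorem of Komlós [10], conjectured in [1]: a graph of odd girth $g$ becomes bipartite after $O(n^2/g^2)$ edges are deleted. The argument works for labels in any group, and with the constant quoted in [11] it gives about $8e\,n^2/g^2$. The blow-up of a $g$-cycle requires $n^2/g^2$ deletions, and Erdős [4] asked whether this is the truth for odd cycles.

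The square in this bound suggests a different form of duality. A blown-up path of width $c$ uses $c$ vertices per unit of length, and cutting it costs $c^2$ edges. We should therefore compare flows with the *Euclidean norm* of cuts. It turns out that this comparison loses nothing.

Below, a *cut* is an edge set meeting every non-null cycle, and a *flow* is a fractional packing of non-null cycles.

**THEOREM 1.** *Let $G$ be a graph labelled by any group, with capacities $c:E\to\mathbf R_{>0}$ and maximum flow $\nu^*$. Then*
$$\min_{F\text{ a cut}}\Big(\sum_{e\in F}c(e)^2\Big)^{1/2}\;\le\;\nu^*\;\le\;\min_{F\text{ a cut}}\sum_{e\in F}c(e).$$

**THEOREM 2.** *There is an absolute constant $g_0$ such that the following holds for all integers $g\ge g_0$ and all groups. If a simple labelled graph on $n$ vertices has no non-null cycle of length less than $g$, then it has a cut of at most $n^2/g^2$ edges.*

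The right-hand inequality of Theorem 1 is weak duality. For the left-hand one, we turn a dual solution into an electrical network, sample a spanning tree, and delete the edges whose fundamental cycles are non-null. Such a cycle must travel far. We bound the probability of this by an off-diagonal entry of a $2\times2$ positive semidefinite matrix, which saves exactly the factor needed for the constant 1.

Theorem 2 takes two further steps. We show that every simple graph can be modelled by a network in which the rounding loses almost nothing. This gives the bound asymptotically, and forces a minimal counterexample to resemble a circle. An exchange argument then removes the error term. The constructions are in Section 2, the proofs of the theorems in Section 3, and some consequences in Section 4.

The closest relatives of Theorem 1 that we know are the bounds of Cheriyan, Karloff and Rabani [2] for directed multicut. These are polynomial in the flow value when capacities are at least 1, and have large constants. For a single commodity, a cut of size $O(n^2/d^2)$ between vertices at distance $d$ goes back to Even and Tarjan [5]. Fox, Keevash and Sudakov [6] proved a directed analogue of Komlós' theorem, tight up to a constant factor. Gupta and Talwar [9] rounded unique games by propagating labels along a tree, with a logarithmic loss. Our way of bounding conductance by a metric is Duffin's method of extremal length [3].

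### 1.1 Definitions and notation

Graphs are finite and undirected, and may have loops and parallel edges unless called simple. A *labelling* by a group $\Gamma$ gives each oriented edge an element $\gamma(uv)\in\Gamma$, with $\gamma(vu)=\gamma(uv)^{-1}$. The label of a walk is the ordered product of its edge labels. A closed walk is *null* if its label is the identity, and a graph is *balanced* if all its cycles are null.

A *potential* $\sigma:V\to\Gamma$ *satisfies* $uv$ if $\gamma(uv)=\sigma(u)^{-1}\sigma(v)$, and *violates* it otherwise. A graph is balanced exactly when some potential satisfies all its edges. So the edges violated by a potential form a cut. We write $\tau(G)$ for the least number of edges in a cut. A flow gives nonnegative weights to non-null cycles, with total weight at most $c(e)$ through each edge $e$. Its value is the sum of the weights.

We write $d$ for graph distance, $B(v,r)=\{u:d(u,v)\le r\}$ and $B^\circ(v,t)=\{u:d(u,v)=t\}$. Suppose no non-null cycle is shorter than $g$. Then every closed walk shorter than $g$ is null. In particular, a breadth-first tree shows that every ball of radius at most $g/2-1$ induces a balanced graph.

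A *network* is a loopless multigraph whose edges, called *links*, have conductances $w(e)>0$. Let $W(v)$ be the total conductance at $v$, and let $\mathrm{Res}(e)$ be the effective resistance between the ends of $e$. The *energy* of $f:V\to\mathbf R$ is $\mathcal E(f)=\sum_{e=ab}w(e)(f(a)-f(b))^2$. The random walk chooses links in proportion to their conductance. The *random tree* $T$ consists of a spanning tree of each component, chosen with probability proportional to the product of its conductances. We use four standard facts [12, Chapters 2 and 4].

* (Pemantle, Wilson) The path from $a$ to $b$ in $T$ is distributed as the loop-erasure of the random walk from $a$ stopped at $b$.
* (Kirchhoff) $\Pr[e\in T]=w(e)\,\mathrm{Res}(e)$.
* (Dirichlet) For disjoint nonempty sets $A,Z$, the sum $\sum_{a\in A}W(a)\Pr_a[\text{the walk reaches }Z\text{ before returning to }A]$ is the least energy of a function equal to 1 on $A$ and 0 on $Z$. For two single vertices it is the reciprocal of their effective resistance.
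* (Rayleigh) Adding links does not increase effective resistances.

## 2. THREE CONSTRUCTIONS

The first construction suffices for Theorem 1. All three are used for Theorem 2.

### 2.1 Random spanning trees

In a labelled network, let $\sigma_T$ be a potential satisfying all links of the random tree $T$.

**LEMMA 3.** *Let $e=ab$ be a link, and let $U\supseteq\{a,b\}$ induce a balanced subnetwork. If $f(a)=f(b)=1$ and $f=0$ outside $U$, then*
$$\Pr[\sigma_T\text{ violates }e]\le\tfrac14\,\mathrm{Res}(e)\,\mathcal E(f).$$

PROOF. We may assume that the network is connected. Put $Z=V\setminus U$. If $e$ is violated, the tree path from $a$ to $b$ visits $Z$, so we may also assume $Z\neq\emptyset$.

Define the weight of a walk as the product of the conductances of its links, divided by the product of $W(v)$ over its interior vertices, both with multiplicity. An *excursion* is a walk of positive length with both ends in $\{a,b\}$ and no interior vertex in $\{a,b\}$. For $i,j\in\{a,b\}$, let $N_{ij}$ be the total weight of the excursions from $i$ to $j$ that visit $Z$.

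The random walk from $a$ stopped at $b$ consists of excursions from $a$ to $a$, followed by one excursion from $a$ to $b$. Its loop-erasure uses only vertices of this last excursion. The last excursion is chosen in proportion to its weight, and the excursions from $a$ to $b$ have total weight $1/\mathrm{Res}(e)$. Hence
$$\Pr[\sigma_T\text{ violates }e]\le \mathrm{Res}(e)\,N_{ab}.$$

Split each excursion at its first and last visits to $Z$. This gives
$$N_{ij}=\sum_{z,z'\in Z}h_i(z)\,Q(z,z')\,h_j(z').$$
Here $h_i(z)$ is the total weight of the walks from $i$ to $z$ with interior in $U\setminus\{a,b\}$. The matrix $Q$ is the inverse of the Laplacian with the rows and columns of $a,b$ deleted, as one sees by expanding this inverse in a geometric series. Since $Q$ is symmetric and positive definite, $N$ is symmetric and positive semidefinite. Therefore
$$4N_{ab}\le N_{aa}+2N_{ab}+N_{bb}.$$
The right side is the total weight of all excursions that visit $Z$. This is the sum in Dirichlet's principle for $A=\{a,b\}$, so it is at most $\mathcal E(f)$. □

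### 2.2 Networks for simple graphs

In this subsection $G$ is a simple graph on $n$ vertices, and labels play no role. We build a network on $V(G)$ whose links need not be edges of $G$. The *length* of a link $ab$ is the distance $d(a,b)$ in $G$. The *cost* of a set $J$ of links is
$$\max\Big\{\sum_{e=ab\in J}w(e)\,d(a,b)^2,\ \ \sum_{e\in J}\mathrm{Res}(e)\Big\}.$$
The two sums control the two factors in Lemma 3. By Rayleigh's principle, the cost of $J$ does not increase when other links are added to the network.

**LEMMA 4.** *For every $\epsilon>0$ there is $D$ such that every simple graph $G$ admits the following: disjoint vertex sets $B_1,\dots,B_m$ of diameter at most $D$; a map $\pi:V\to V$ with $d(v,\pi(v))\le D$; and a network $H$ on $V$ whose links have length at most $D$ and are partitioned into classes $H_0,\dots,H_m$. These satisfy:*

*(i) For each edge $uv$ of $G$ there is a walk of at most two links from $\pi(u)$ to $\pi(v)$. Walks for different edges share no link.*

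*(ii) For $i\ge1$, the links of $H_i$ have both ends in $B_i$, and $H_i$ has cost at most $(1+\epsilon)|B_i|$.*

*(iii) $H_0$ has cost at most $\epsilon n$.*

We need two short lemmas. The first is a form of Komlós' growth argument ([10]; see also [11, Lemma 6]).

**LEMMA 5.** *Let $0=y_{-1}\le y_0\le\dots\le y_s$ and $\alpha>0$. At most $\sqrt{8y_s/\alpha}$ indices $0\le t<s$ satisfy $(y_t-y_{t-1})(y_{t+1}-y_t)>\alpha y_t$.*

PROOF. Put $p=\sqrt{y_t}-\sqrt{y_{t-1}}$ and $q=\sqrt{y_{t+1}}-\sqrt{y_t}$. Then $y_t-y_{t-1}\le\min(y_t,2p\sqrt{y_t})$ and $y_{t+1}-y_t=2q\sqrt{y_t}+q^2$. The product is thus at most $y_t(4pq+q^2)\le2y_t(p+q)^2$. So each index in question has $p+q>\sqrt{\alpha/2}$. The sum of $p+q$ over all $t$ is at most $2\sqrt{y_s}$. □

**LEMMA 6.** *Let $J$ be a loopless multigraph on $V$ with degrees $k(a)$, whose links have length at most $\ell$. Then $J$ can be given conductances for which its cost is at most $\ell\sum_a\sqrt{k(a)}$.*

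PROOF. Set $1/w(ab)=\ell\sqrt{\min(k(a),k(b))}$. The first sum in the cost is at most $\ell\sum_{ab}(k(a)^{-1/2}+k(b)^{-1/2})=\ell\sum_a\sqrt{k(a)}$. By Kirchhoff's formula, the second sum is the expectation of $\sum_{e\in T}1/w(e)$. Root each component of $T$, and charge each link to its end farther from the root. A vertex $a$ is charged at most once, and at most $\ell\sqrt{k(a)}$. □

PROOF OF LEMMA 4. Fix a small $\eta>0$. All implied constants are absolute, and we prove the lemma with $\epsilon=O(\sqrt\eta)$. Balls of nearly linear growth will be replaced by stars. Nearly all other vertices will have such small degree, relative to their surroundings, that they cost almost nothing.

**Scales.** Call a real number $r$ *calm* for $v$ if
$$|B(v,r')|/r'\le(1+\eta^2)\,|B(v,r)|/r\qquad\text{for all }r'\in[r,10r].$$
Put $K=600/\eta^2$, $N=\lceil5/\eta\rceil+1$ and $r_N=2/\eta^2$. For $k=N,\dots,1$, choose a multiple $R_k$ of 4 so large that $(1+\eta^2)^{\log_{10}(R_k/r_k)-1}\ge10Kr_k$, and set $r_{k-1}=R_k^2/\eta$. Let $I_k=[r_k,R_k/10]$.

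Suppose $v$ has no calm radius in $I_k$. Starting at $r_k$, we can repeatedly enlarge the radius by a factor of at most 10 while multiplying $|B(v,r)|/r$ by more than $1+\eta^2$. As $G$ is finite, we eventually reach a radius in $(R_k/10,R_k]$. This takes at least $\log_{10}(R_k/r_k)-1$ steps. Since $|B(v,r_k)|\ge\deg v$, we obtain
$$\deg v\le|B(v,R_k)|/(KR_k).\tag{1}$$

**Selecting balls.** We select pairs $(v,r)$ in rounds $k=1,2,\dots$, as in Vitali's covering argument. The *zone* of a selected pair is $B(v,(1+2\eta)r)$.

In round $k$, let $A_k$ be the set of vertices $v$ that lie in no earlier zone and have a calm radius $r_v\in I_k$. If $|A_k|\le\eta n$, stop. Otherwise scan $A_k$ in decreasing order of $r_v$, and select $(v,r_v)$ whenever $B(v,2r_v)$ is disjoint from the corresponding balls already selected in this round.

The balls $B(v,(1+\eta)r)$ of all selected pairs are disjoint. Within a round this is clear. Across rounds it holds because a later centre lies outside each earlier zone, and twice its radius is at most $\eta$ times the earlier radius.

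The balls $B(v,4r)$ selected in round $k$ cover $A_k$, and $|B(v,4r)|\le5|B(v,r)|$ by calmness. So the balls $B(v,r)$ of a completed round contain more than $\eta n/5$ vertices. The process therefore stops in some round $k\le N$. Put $R=R_k$. Every selected radius is at least $R^2/\eta$.

Let $X$ consist of $A_k$ and the sets $B(v,(1+2\eta)r)\setminus B(v,r)$ of the selected pairs. Calmness gives $|X|\le4\eta n$.

**Stars.** Let $(v,r)$ be the $i$th selected pair. By calmness, the layers $B^\circ(v,t)$ with $r<t\le(1+\eta)r$ contain at most $\eta(1+2\eta)|B(v,r)|$ vertices. They include at least $(\eta r-2)/2$ disjoint pairs of consecutive layers. Hence one such pair, $L_i=B^\circ(v,t)$ and $L_i'=B^\circ(v,t+1)$, satisfies
$$t\,(|L_i|+|L_i'|)/2\le(1+O(\eta))\,|B(v,r)|.\tag{2}$$
Set $B_i=B(v,t)$, and let $\pi$ map $B_i$ to $v$. Summing (2) over $i$ gives
$$\sum_i(|L_i|+|L_i'|)=O(\eta n/R^2).\tag{3}$$

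For $u\in L_i$, let $N'(u)$ be its set of neighbours in $L_i'$. Scan the vertices with $N'(u)\ne\emptyset$ in decreasing order of $|N'(u)|$. Make $u$ a *hub* if $N'(u)$ is disjoint from the sets of the earlier hubs. Every scanned vertex $u$ then has a hub $q(u)$ with $d(u,q(u))\le2$ and $|N'(q(u))|\ge|N'(u)|$.

For each edge $uy$ with $u\in L_i$ and $y\in L_i'$, put a link from $v$ to $q(u)$ in $H_i$. If a hub $q$ serves $n_q$ vertices, it receives $c_q\le n_q|N'(q)|$ parallel links. By Cauchy–Schwarz,
$$\sum_q\sqrt{c_q}\le\sqrt{|L_i||L_i'|}.\tag{4}$$
Give each of these $c_q$ links conductance $1/(t\sqrt{c_q})$. Each has length $t$ and effective resistance at most $t/\sqrt{c_q}$. So $H_i$ has cost at most $t\sum_q\sqrt{c_q}$, and (ii) follows from (2) and (4).

**The remainder.** Let $V'=V\setminus\bigcup_iB_i$. It contains every $L_i'$, and every vertex of $V'\setminus X$ satisfies (1). We split $G[V']$ into *pieces* by region growing.

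Pick a remaining vertex $x$ and put $\mu=|B(x,2R)|$, measured in $G$. Let $S_t$ be the ball of radius $t$ about $x$ in the remaining graph, and let $e_t$ count the remaining edges that leave $S_t$. Remove as a piece some $S_t$ with $t<R$ and
$$e_t\le\frac{\mu}{R^2}\big(\eta|S_t|+128\,|S_t\cap X|\big).\tag{5}$$

Suppose there is no such $t$. Since $G$ is simple, $e_t$ is at most the product of two consecutive layer sizes. Lemma 5 with $y_t=|S_t|$ and $s=R/4$ gives $|S_{R/4}|\ge\eta\mu/128$.

Apply Lemma 5 again, with $y_t=|S_t\cap X|$ and $s=R$. For all but $R/4$ values of $t$, at most $128\mu|S_t\cap X|/R^2$ of the leaving edges have both ends in $X$. For these $t$, more than $\eta\mu|S_t|/R^2$ leaving edges have an end outside $X$. By (1), such an end has degree at most $\mu/(KR)$. Therefore
$$|S_{t+1}|\ge(1+\eta K/R)\,|S_{t-1}|.$$
This holds for at least $R/2-1$ indices with $R/4<t<R$, and so for $R/4$ indices of the same parity. Thus
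$$|S_R|\ge\frac{\eta\mu}{128}\Big(1+\frac{\eta K}R\Big)^{R/4}\ge\frac{\eta^2K\mu}{512}>\mu,$$
which is impossible. So the pieces exist.

Put $\beta(u)=|B(u,3R)|$. Both ends of an edge counted in (5) have $\beta\ge\mu$. If $E'$ is the set of edges between different pieces, it follows that
$$\sum_{uv\in E'}\Big(\frac1{\beta(u)}+\frac1{\beta(v)}\Big)\le\frac{2(\eta n+128|X|)}{R^2}=O(\eta n/R^2).\tag{6}$$

Scan $V$ in decreasing order of $\beta$, and make $a$ an *anchor* if $B(a,3R)$ is disjoint from the balls of the earlier anchors. Then $\sum_a\beta(a)\le n$ over the anchors. Also, each vertex $u$ is within $6R$ of an anchor $a$ with $\beta(a)\ge\beta(u)$. For each piece, apply this to its vertex of largest $\beta$, and let $\pi$ map the whole piece to that anchor. For all $u\in V'$ we now have $d(u,\pi(u))\le8R$ and $\beta(\pi(u))\ge\beta(u)$.

**The class $H_0$.** For each $uv\in E'$, add a link $\pi(u)\pi(v)$. For each edge $uy$ with $u\in L_i$ and $y\in L_i'$, add a link $q(u)\pi(y)$. Discard loops. Now (i) holds, and the new links have length at most $17R$.

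Write the degree of $a$ in $H_0$ as $k'(a)+k''(a)$, where $k'$ counts ends of the form $\pi(\cdot)$ and $k''$ counts ends of the form $q(\cdot)$. By (3) and (4), $\sum_a\sqrt{k''(a)}=O(\eta n/R^2)$. By (6), (3) and $\deg y\le\beta(y)$,
$$\sum_ak'(a)/\beta(a)=O(\eta n/R^2).$$
Only anchors have $k'>0$, so Cauchy–Schwarz gives $\sum_a\sqrt{k'(a)}=O(\sqrt\eta\,n/R)$. Lemma 6 now provides conductances for which $H_0$ has cost $O(\sqrt\eta\,n)$. This proves (iii), and we may take $D=17R_1$. □

### 2.3 Circular layerings

A *winding function* gives each oriented edge an integer $\omega(uv)=-\omega(vu)$. The *winding* of a walk is the sum of these values along it.

**LEMMA 7.** *Let $G$ be a simple graph on $n$ vertices with a winding function, and let $g\ge20$ be an integer. Suppose that every closed walk of winding $1$ has length at least $g$, and every closed walk of winding $k$ has length at least $0.99\,gk$. Then some set of at most $n^2/g^2$ edges meets every closed walk of nonzero winding.*

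PROOF. For a height function $h:V\to\mathbf Z$, define the *step* of an oriented edge by $s(uv)=h(v)-h(u)+g\,\omega(uv)$. Shortest-path potentials give the following fact.

> (∗) If the edges have positive integer lengths $\ell$, and every closed walk of winding $k$ has $\ell$-length at least $gk$, then some $h$ has $|s(e)|\le\ell(e)$ for all $e$.

By (∗) with $\ell\equiv2$, there are height functions with all steps at most $g/8$ in absolute value. Call an edge *long* if $|s(e)|\ge2$, and *short* otherwise. Among these height functions, choose one that minimizes
$$\Phi=\sum_{e\text{ long}}|s(e)|.$$

For $i\in\mathbf Z_g$, let $V_i=\{v:h(v)\equiv i\}$. Let $F_i$ consist of the edges $uv$ for which the interval between $h(u)$ and $h(u)+s(uv)$ contains some $[j,j+1]$ with $j\equiv i$. The steps along a closed walk sum to $g$ times its winding, so each $F_i$ meets every closed walk of nonzero winding. Put $b=n/g$, and suppose that $|F_i|>b^2$ for all $i$.

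We first find a place where consecutive layers are almost completely joined. Let $z_i$ count the long edges of $F_i$, so that $\sum z_i\le\Phi$. Let $m_i$ count the pairs in $V_i\times V_{i+1}$ that are not joined by a short edge. Then $m_i<|V_i||V_{i+1}|-b^2+z_i$. Set
$$\zeta_i=z_{i-1}+z_i,\qquad a_i=(|V_{i-1}|+2|V_i|+|V_{i+1}|)/4.$$
Since $|V_i|(|V_{i-1}|+|V_{i+1}|)\le2a_i^2$, we have
$$0\le m_{i-1}+m_i+\zeta_i<2(a_i^2+\zeta_i-b^2).$$
Fix an index $i$ that minimizes $a_i^2+\zeta_i$, and call the minimum $y^2$, where $y>b$. Every $j$ has $a_j\ge y-\zeta_j/y$. The $a_j$ average to $b$, so $y(y-b)\le2\Phi/g$, and hence $y^2-b^2\le4\Phi/g$. Thus
$$m_{i-1}+m_i+\zeta_i<8\Phi/g.$$

Let $Z$ contain the long edges of $F_{i-1}\cup F_i$. If $V_i\neq\emptyset$, also choose $x\in V_i$, and add to $Z$ each short edge of $F_{i-1}\cup F_i$ whose end outside $V_i$ is not joined to $x$ by a short edge. On average over $x$, this adds at most $m_{i-1}+m_i$ edges. So we may assume $|Z|<8\Phi/g$.

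Give the edges of $Z$ length $\lfloor g/8\rfloor$, and all other edges length 1. We claim that the hypothesis of (∗) holds. This finishes the proof, because (∗) then gives an allowed height function whose value of $\Phi$ is at most $|Z|g/8<\Phi$.

Suppose the claim fails. Take a closed walk of winding $k$ and $\ell$-length less than $gk$, with $k$ as small as possible. Then $k\ge2$. Start the walk at a vertex $v\notin V_i$, and define its position as $h(v)$ plus the sum of the steps taken so far. Exactly $k$ integers $\lambda\equiv i$ lie strictly between the initial and final positions.

For each such $\lambda$, consider the subwalk that ends when the position first exceeds $\lambda$, and begins at the last earlier time when it is below $\lambda$. Since steps are at most $g/8$, these $k$ *passages* do not overlap, and they occur in increasing order of $\lambda$.

A passage that avoids $Z$ begins and ends with short edges. It runs from a vertex $u\in V_{i-1}$ to a vertex $u'\in V_{i+1}$, both joined to $x$ by short edges. Replacing it by $u,x,u'$ preserves the winding and does not increase the length.

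If two passages avoid $Z$, replace both, and split the walk at the two new visits to $x$. We get two closed walks with positive windings that sum to $k$. One of them contradicts the choice of $k$. So at least $k-1$ passages use an edge of $Z$, and the $\ell$-length is at least
$$0.99\,gk+(k-1)(\lfloor g/8\rfloor-1)\ge gk.$$
This contradiction proves the claim. □

## 3. FLOW / CUT BOUNDS

### 3.1 Proof of Theorem 1

Fix $0<\delta<1/2$. By linear programming duality and a small perturbation, there are lengths $\ell(e)>0$ such that every non-null cycle has length at least 1 and
$$M=\sum_ec(e)\ell(e)\le\nu^*+\delta.$$
Subdivide each edge $e$ into two or more links of length at most $\delta$. Put the label of $e$ on one link and the identity on the others. A link of length $\lambda$ inside $e$ gets conductance $c(e)/\lambda$, so its effective resistance is at most $\lambda/c(e)$.

Consider a link $ab$. Let $\rho(v)$ be the $\ell$-distance from $v$ to $\{a,b\}$, and let $U=\{v:\rho(v)<\frac12-\delta\}$. The link $ab$ and a shortest-path forest from $\{a,b\}$ form a spanning tree of $U$. Its fundamental cycles have length less than 1, so $U$ is balanced. The function
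$$f(v)=\max\Big(0,\ 1-\frac{\rho(v)}{1/2-\delta}\Big)$$
has energy at most $M/(\frac12-\delta)^2$. By Lemma 3, the link is violated with probability at most $\lambda M/(c(e)(1-2\delta)^2)$.

Let $F$ be the set of edges of $G$ that contain a violated link. It is a cut, and
$$\mathbf E\sum_{e\in F}c(e)^2\le\sum_ec(e)^2\,\frac{\ell(e)M}{c(e)(1-2\delta)^2}=\frac{M^2}{(1-2\delta)^2}.$$
There are finitely many cuts, so the theorem follows on letting $\delta\to0$. □

### 3.2 Proof of Theorem 2

Suppose the theorem fails for arbitrarily large $g$. For each such $g$, take a counterexample $G$ with the fewest vertices. Asymptotic notation refers to $g\to\infty$ along this sequence. We show that $G$ satisfies the hypotheses of Lemma 7.

**Rounding.** Apply Lemma 4, with $\epsilon\to0$ so slowly that $D=o(g)$. Give each link of $H$ the label of a shortest path in $G$ between its ends. For each $v$, fix a shortest path $P_v$ from $\pi(v)$ to $v$. Define a random potential on $G$ by
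$$\sigma(v)=\sigma_T(\pi(v))\,\gamma(P_v).$$
An edge $uv$, the paths $P_u,P_v$, and the paths underlying the links of Lemma 4(i) form a closed walk of length at most $4D+1<g$. This walk is null. So $\sigma$ violates $uv$ only if $\sigma_T$ violates one of those links. Hence $\tau(G)$ is at most the expected number of violated links.

Let $\mathrm{Cap}(x)$ be the least energy in $H$ of a function that is 1 on $B(x,D)$ and 0 outside $U=B(x,g/2-D-1)$. Links inside $U$ follow paths inside the balanced ball $B(x,g/2-1)$, so $U$ is balanced in $H$. Lemmas 3 and 4 now give
$$\frac{n^2}{g^2}<\tau(G)\le\frac{1+\epsilon}4\sum_{i\ge1}|B_i|\min_{x\in B_i}\mathrm{Cap}(x)+\frac{\epsilon n}4\max_x\mathrm{Cap}(x).\tag{7}$$
A function that decreases linearly in $d(x,\cdot)$, with slope $(2+o(1))/g$, shows that uniformly in $x$,
$$\mathrm{Cap}(x)\le(4+o(1))\,n/g^2.\tag{8}$$
Thus (7) is almost tight.

**All balls grow linearly.** Fix $t\in(0,\frac12)$ and $0<a<2t$. Call $x$ *deficient* if $|B(x,tg)|<an$. For a small constant $\kappa>0$, put $p=2+\kappa(1-2t)$ and $q=2-2\kappa t$, so that $pt+q(\frac12-t)=1$.

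For deficient $x$, use a function of $d(x,\cdot)$ that decreases with slope $(p+o(1))/g$ between $D$ and $tg-D$, and with slope $(q+o(1))/g$ from there to $g/2-D-1$. The larger slope affects a class $H_i$ with $i\geq1$ only if $B_i\subseteq B(x,tg)$. Hence
$$\mathrm{Cap}(x)\le\big(p^2a+q^2(1-a)+o(1)\big)\,n/g^2.$$
At $\kappa=0$, the quantity $p^2a+q^2(1-a)$ equals 4 and has derivative $4(a-2t)<0$. So for small $\kappa$ it is a constant less than 4. By (7) and (8), the sets $B_i$ with no deficient vertex cover $(1-o(1))n$ vertices. Thus only $o(n)$ vertices are deficient.

Next let $S$ be any ball of radius at most $g/2-1$. It is balanced, and $\tau(G-S)\le(n-|S|)^2/g^2$ by minimality. So more than $|S|n/g^2$ edges leave $S$. Lemma 5 gives $|B(x,s)|\ge ns^2/(8g^2)$ for all $x$ and all integers $0\le s\le g/2-1$.

Consequently, for fixed small $\delta>0$ and large $g$, every vertex is within $\delta g$ of a vertex $x'$ with $|B(x',(t-\delta)g)|\ge(2t-3\delta)n$. We conclude that for each fixed $t\in(0,\frac12)$,
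$$\min_x|B(x,tg)|\ge(2t-o(1))\,n.\tag{9}$$

**Two balls cover $G$.** Put $\theta=1/1000$ and
$$r_1=\lfloor4\theta g\rfloor+1,\qquad r_2=\lfloor g/4\rfloor,\qquad r_3=\lfloor g/2\rfloor-1.$$
Fix a vertex $x$. Since edges leave every ball of radius at most $g/2-1$, some vertex $y$ has $d(x,y)=r_3$.

The balls $B(x,2\theta g)$ and $B(y,(\frac12-3\theta)g)$ are disjoint, and by (9) they miss at most $(2\theta+o(1))n$ vertices. By (9) again, every ball of radius $2\theta g$ meets one of them. So every vertex $v$ with $d(x,v)\ge r_1$ lies in $B(y,(\frac12-\theta)g)$, which is balanced.

**A winding function.** Let $\sigma_1$ satisfy all edges inside $B(x,r_3)$, and let $\sigma_2$ satisfy all edges inside $\{v:d(x,v)\ge r_1\}$. On the annulus $A=\{v:r_1\le d(x,v)\le r_3\}$, define the *colour* $\chi(v)=\sigma_1(v)\sigma_2(v)^{-1}$. Adjacent vertices of $A$ have the same colour.

For $v\in B^\circ(x,r_2)$, the ball $B(v,g/5)$ lies in $A$, so it has a single colour. By (9) it has more than $n/3$ vertices. Therefore at most two colours occur on $B^\circ(x,r_2)$. Multiplying $\sigma_2$ on the left by a constant, we may assume that one of them is the identity.

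Let $\psi$ equal $\sigma_1$ on $B(x,r_2)$ and $\sigma_2$ elsewhere. It can violate only edges $uv$ with $d(x,u)=r_2$ and $d(x,v)=r_2+1$. For these, $\gamma(uv)=\psi(u)^{-1}\chi(u)\psi(v)$. Since $G$ is not balanced, a second colour $z\ne1$ occurs.

Set $\omega(uv)=1=-\omega(vu)$ on those edges of this kind that have colour $z$, and $\omega=0$ on all other edges. The label of a closed walk of winding $k$ is then conjugate to $z^k$. So every non-null cycle has nonzero winding. Also, every closed walk of winding 1 is non-null and has length at least $g$.

Finally, map $V$ to the cycle $\mathbf Z_{2(r_3-r_1)}$ as follows:

* vertices with $d(x,v)\le r_1$ go to $0$;
* vertices with $d(x,v)\ge r_3$ go to $r_3-r_1$;
* any other vertex goes to $d(x,v)-r_1$ if its colour is $z$, and to $r_1-d(x,v)$ otherwise.

Adjacent vertices have equal or adjacent images. The edges with $\omega\ne0$ are exactly those that cross between $r_2-r_1$ and $r_2-r_1+1$. So a closed walk of winding $k\ge1$ has length at least $2(r_3-r_1)k\ge0.99\,gk$.

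Lemma 7 now gives $\tau(G)\le n^2/g^2$, a contradiction. □

## 4. SOME APPLICATIONS

### 4.1 Families of cycles and paths

**COROLLARY 8.** *For each of the following families in a capacitated graph, some edge set meeting every member has a capacity vector whose Euclidean norm is at most the maximum fractional packing of the family:*

*(i) the odd cycles;*

*(ii) the cycles that use an edge of a given set $S$;*

*(iii) the paths between distinct members of a given terminal set;*

*(iv) the non-contractible cycles, when the graph is embedded in a surface.*

PROOF. For (i), label every edge by the generator of $\mathbf Z_2$. For (ii), label the edges of $S$ by distinct basis vectors of $\mathbf Z_2^S$, and the others by 0. For (iii), let $p$ take distinct integer values on the terminals and vanish elsewhere, label $uv$ by $p(v)-p(u)$, and then identify the terminals. For (iv), use the fundamental group of the surface. In each case apply Theorem 1. □

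### 4.2 Covering odd cycles

The case $\Gamma=\mathbf Z_2$ of Theorem 2 answers the question of Erdős [4] for large odd girth.

**COROLLARY 9.** *For $g\ge g_0$, a simple graph on $n$ vertices with no odd cycle shorter than $g$ can be made bipartite by deleting at most $n^2/g^2$ edges.*

### 4.3 Short cycles in arbitrary graphs

Because the group is arbitrary, Theorem 2 also applies to graphs that satisfy no girth condition. Let $X_g(G)$ be the 2-complex obtained by attaching a disc to each cycle of $G$ shorter than $g$.

**COROLLARY 10.** *For $g\ge g_0$, every simple graph $G$ on $n$ vertices has a set $F$ of at most $n^2/g^2$ edges such that every cycle of $G-F$ is contractible in $X_g(G)$.*

PROOF. Components may be treated separately, so assume $G$ is connected. Fix a rooted spanning tree, and label each edge by the class in $\pi_1(X_g(G))$ of the loop that it determines. The null cycles are exactly the contractible ones, and these include all cycles shorter than $g$. Apply Theorem 2. □

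For example, consider a system of equations $x_u^{-1}x_v=\gamma(uv)$ on the edges of $G$, over any group, in which every cycle shorter than $g$ is consistent. Discarding the equations in $F$ makes the system solvable. The same set $F$ works for all such systems on $G$.

## 5. OTHER COMMENTS

The constant in Theorem 1 is optimal, since equality holds on a single non-null cycle. Three parallel unit edges with distinct labels have flow $3/2$, and every cut contains two of them. So the Euclidean norm cannot be replaced by the $\ell_p$ norm for $p<\log2/\log(3/2)\approx1.71$. We do not know the least valid exponent.

Theorem 2 is tight for every nontrivial group when $g$ divides $n$. Blow up a $g$-cycle into classes of size $b=n/g$. Put a fixed non-identity label on all edges from one class to the next, and the identity elsewhere. Cycles shorter than $g$ are null. The $b^g$ cycles that visit each class once are non-null, and each edge lies on $b^{g-2}$ of them, so a cut needs $b^2$ edges.

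Some lower bound on $g$ is necessary. Join two vertices by three internally disjoint paths of length 5 with distinct labels. Then $g=10$ and $n=14$, but $\tau=2>n^2/g^2$. We have not computed $g_0$, and the value implicit in Lemma 4 is very large. In particular, our results say nothing about Erdős' conjecture for triangle-free graphs.

Multicuts with an arbitrary demand graph, the setting of [11], are not covered by our proof. We do not know whether the maximum multicommodity flow is always at least the least Euclidean norm of a multicut.
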